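# Multi-Step Momentum Attains the Message Passing Threshold of Real Gaussian Phase Retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how few magnitudes of real Gaussian measurements a gradient method on the amplitude loss needs in order to recover $x\in\mathbb R^n$. We show that multi-step momentum, started from a spectral estimator, can reproduce a broad class of first-order algorithms, including Bayes approximate message passing (AMP), to any fixed accuracy. The momentum weights are deterministic scalars, and neither they nor the number of iterations depend on $n$. Consequently, with $m$ noiseless measurements, the method reaches arbitrarily small error whenever $\lim m/n$ exceeds the AMP threshold $\delta_*\approx1.13$. It converges linearly to the signal when $\lim m/n>2$. With a bounded number of auxiliary random vectors, the reproduction result extends to real and complex matrices satisfying simple norm and coherence conditions. These are existence results, and the weights we construct are not meant to be practical.**

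## I. Introduction

Suppose that a unit vector $x\in\mathbb R^n$ is observed through
$$y_i=|\langle a_i,x\rangle|,\qquad i\in[m],\tag{1}$$
where the $a_i$ are independent standard Gaussian vectors and $m/n\to\delta$. Reshaped Wirtinger flow [2] estimates $\pm x$ by running gradient descent from a spectral estimator on
$$\textbf{(P)}\qquad \min_z\ \ell(z):=\frac1{2m}\sum_{i=1}^m\big(|\langle a_i,z\rangle|-y_i\big)^2 .$$

Zhou, Zhang and Liang [1] added Nesterov's momentum to this method. They analyzed it through the local quadratic geometry of $\ell$, for sufficiently large $\delta$. In their experiments, momentum saved iterations and left the required number of measurements about the same.

Much better sample complexity is known for Bayes AMP, which reaches vanishing error above $\delta_*\approx1.13$ [4]–[6]. That algorithm does not use $\ell$. It keeps a state for each measurement and updates it by a posterior mean. A gradient solver of **(P)** has no such state and only receives sums over all measurements.

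Our goal is to determine whether momentum alone can close this gap. We show that it can, if the extrapolation may use all earlier steps.

### A. Our Contributions

We keep the loss and the gradient step of [1], use a near-optimal spectral start, and design only the scalar momentum weights.

- For $\delta>1/2$, suitable weights reproduce any *first-order program* (Definition 2) to any fixed accuracy (Theorem 2). These programs may apply arbitrary bounded continuous odd nonlinearities to each measurement and its history.
- The method therefore matches the error of Bayes AMP. Its error can be made arbitrarily small for $\delta>\delta_*$, and it converges linearly for $\delta>2$ (Theorem 3). For $\delta_*<\delta<2$ it succeeds even though the local geometry used in [1] fails.
- With a bounded number of auxiliary Gaussian vectors, the reproduction result holds for every *regular* real or complex instance (Definition 1, Theorem 1). No statistical model is needed.

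The number of iterations is independent of $n$, but we give no useful bound on its dependence on the accuracy. The intermediate iterates need not decrease $\ell$.

### B. Related Work

The guarantees for gradient methods on **(P)** in [1]–[3] require $m\ge Cn$ with an unspecified constant. Momentum has also been studied for ptychography [9] and for the quartic loss [10], as a way to gain speed. A mean-field analysis of a related model found that standard momentum does not improve the recovery threshold [11]. Thresholds for descent algorithms in phase retrieval are studied in [13]. An AMP algorithm built from the amplitude loss has threshold $\pi^2/4-1\approx1.47$ in the real case [12].

Bayes AMP has been analyzed from a spectral start [6] and from a random start [14]. It is optimal among Lipschitz first-order methods with a fixed number of iterations [7], [8]. Those papers reduce gradient methods to AMP. We give a reduction in the opposite direction, with the loss fixed in advance, and we claim no new lower bound. Lattice algorithms use fewer measurements but need essentially exact data [15].

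Emulating one algorithm by another also underlies [16], where the network being trained is designed for that purpose. Our proofs use the invertibility of the hemispherical transform [18], random probing of a matrix diagonal [19], and Gaussian conditioning [20].

### C. Organization and Notations

Section II describes the information carried by the gradient. Section III presents the algorithm and the main theorems, and Section IV concludes. The appendices contain the initialization and all proofs.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $A\in\mathbb F^{m\times n}$ have rows $a_i^*$. The *Gaussian model* is the real model (1). We write $\|\cdot\|$ for the Euclidean and operator norms. For $u\in\mathbb F^m$ we set $|u|_p=(m^{-1}\sum_i|u_i|^p)^{1/p}$.

Functions act on vectors row by row, and $\odot$ is the entrywise product. We put $\operatorname{sgn}t=t/|t|$, $\operatorname{sgn}0=0$ and $\operatorname{dist}(z,x)=\min_\pm\|z\pm x\|$. A function $f$ on $\mathbb F^d$ is *equivariant* if $f(c\xi)=cf(\xi)$ whenever $|c|=1$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

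## II. Geometrical Properties of the Gradient

The gradient operator of [1], [2] splits as
$$\nabla\ell(z)=Hz-B(z),\qquad H=\tfrac1mA^*A,\qquad B(z)=\tfrac1mA^*\big(y\odot\operatorname{sgn}(Az)\big).\tag{2}$$
We begin with an elementary description of its local behavior.

**Lemma 1.** *Consider the Gaussian model.*

*(a) If $\delta>2$, there are $r,c>0$ such that w.h.p. $\|\nabla\ell(z)\|\ge c\|z-x\|$ whenever $\|z-x\|\le r$.*

*(b) If $1<\delta<2$, then w.h.p. $\ell$ has a strict local minimizer with positive loss at distance $o(1)$ from $x$.*

For $1<\delta<2$, restricted strong convexity and the Polyak–Łojasiewicz inequality thus fail in every fixed ball around $x$. We study instead the linear span of gradients taken at many points. The first observation is that sums of signs are very expressive.

**Lemma 2.** *Let $f:\mathbb F^d\to\mathbb F$ be equivariant and continuous away from $0$, with $f(\lambda\xi)=f(\xi)$ for $\lambda>0$. For every $\epsilon>0$ there are finitely many $c_j\in\mathbb F$ and $\theta_j\in\mathbb F^d$, each $\theta_j$ with nonzero first coordinate, such that*
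$$\sup_{\xi\in\mathbb F^d}\Big|f(\xi)-\sum_jc_j\operatorname{sgn}(\theta_j^\top\xi)\Big|\le\epsilon .$$

Combinations of values of $B$ can therefore apply scale-invariant nonlinearities to the rows of $(Az_1,\dots,Az_d)$. To apply a general nonlinearity, each row also needs a unit of length and the value of $y_i$. We extract both from auxiliary vectors, which we call *probes*.

**Definition 1.** *Fix $\delta>0$, $\Lambda\ge1$, $\rho_0<1$ and a sequence $\tau_n\to0$. An instance $(A,y)$ with $y\in\mathbb R^m$ is regular if*
$$\|A\|\le\Lambda\sqrt m,\qquad |y|_4\le\Lambda,\qquad \Big|\frac mn-\delta\Big|\le\tau_n,\qquad \max_i\Big|\frac{\|a_i\|^2}{n}-1\Big|\le\tau_n,$$
*and $|a_i^*a_j|\le\rho_0\|a_i\|\|a_j\|$ for all $i\ne j$.*

The Gaussian model is regular w.h.p. The conditions on $A$ also hold w.h.p. for coded diffraction patterns with a fixed number of uniform random phase masks. On a regular instance, for every $S\subset[m]$,
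$$|Az|_2\le\Lambda\|z\|,\qquad \|\tfrac1mA^*u\|\le\Lambda|u|_2,\qquad |y\odot\mathbf 1_S|_2\le\Lambda(|S|/m)^{1/4}.\tag{3}$$

Let $\phi:\mathbb F\to\mathbb F$ be Lipschitz and equivariant with $|\phi|\le1$. Put $\gamma=\mathbb E|\phi(G)|^2$ for a standard Gaussian $G\in\mathbb F$. For probes $P=(p_1,\dots,p_K)$, define
$$e_k=\tfrac1mA^*\big(y\odot\phi(Ap_k)\big),\qquad 
N=\Big(\frac1K\sum_k|Ap_k|^2\Big)^{1/2},\qquad 
\hat y=\frac{\delta}{K\gamma}\operatorname{Re}\sum_k\overline{\phi(Ap_k)}\odot Ae_k .\tag{4}$$
The error of the probes is $\Delta(P)=|N-1|_1+|\hat y-y|_1$.

**Lemma 3.** *For every $\epsilon>0$ there are $K$, $\phi$ and $c>0$, depending only on $\epsilon,\delta,\Lambda,\rho_0$, with the following property. For large $n$ and every regular instance, independent probes $p_k\sim\mathcal N_{\mathbb F}(0,I/n)$ satisfy*
$$\mathbb P(\Delta(P)>\epsilon)\le e^{-cn}.$$
*Moreover, $\Delta$ is uniformly continuous in $P$, with a modulus independent of $n$ and of the instance.*

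A deterministic method cannot draw random probes. In the Gaussian model, sparse combinations of the measurement vectors serve equally well, even when they are chosen after seeing $A$.

**Lemma 4.** *Consider the Gaussian model. For every $\epsilon>0$ there are $K$, $\phi$ and $\kappa\in(0,1)$ such that the following holds w.h.p. For all $u_1,\dots,u_K\in\mathbb R^m$ with $\|u_k\|=1$ and disjoint supports of total size at most $\kappa m$, the probes $p_k=A^\top u_k/\sqrt n$ satisfy $\Delta(P)\le\epsilon$.*

Here the non-smoothness of $\ell$ becomes useful. Few signs change between two nearby points, so the difference of their values of $B$ is such a sparse combination. The gradient method can thus manufacture its own probes.

## III. Momentum Flows for Solving Phase Retrieval

Fix any step size $\eta>0$. The only design variables in the following scheme are the scalars $\beta_{t,s}$.

---
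**Algorithm 1** Reshaped Wirtinger Flow with Multi-Step Momentum

**Initialization:** $b^{(0)}=z^{(0)}$.

**Gradient loop:** for $t=0,\dots,T-1$,
$$b^{(t+1)}=z^{(t)}-\eta\nabla\ell(z^{(t)}),$$
$$z^{(t+1)}=b^{(t+1)}+\sum_{s=0}^t\beta_{t,s}\big(b^{(s+1)}-b^{(s)}\big).\tag{5}$$

**Output:** $z^{(T)}$.

---

The accelerated flow of [1] has $\beta_{t,t}=\beta$ and all other weights zero.

By induction, $b^{(s+1)}-b^{(s)}$ equals $-\eta\nabla\ell(z^{(s)})$ plus a combination of earlier gradients. This system is triangular. The weights can therefore make $z^{(t+1)}-z^{(0)}$ any prescribed combination of $\nabla\ell(z^{(0)}),\dots,\nabla\ell(z^{(t)})$. So Algorithm 1 is exactly the usual class of fixed-step gradient methods [17].

Its *randomized version* also adds to (5) a prescribed linear combination of $z^{(0)}$ and finitely many independent $\mathcal N_{\mathbb F}(0,I/n)$ vectors. All coefficients lie in $\mathbb F$.

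We compare Algorithm 1 with algorithms that have direct access to the measurements.

**Definition 2.** *A first-order program is a finite recursion with $x^{(0)}=z^{(0)}$ and*
$$x^{(t+1)}=\sum_{s\le t}(\alpha_{t,s}I+\alpha'_{t,s}H)x^{(s)}+\tfrac1mA^*\Big(y\odot f_t\big(y,Ax^{(0)},\dots,Ax^{(t)}\big)\Big).\tag{6}$$
*Each $f_t:\mathbb R\times\mathbb F^{t+1}\to\mathbb F$ is bounded, continuous and equivariant in its second argument. The functions and scalars do not depend on $n$. The last iterate is denoted by $x^{\rm out}$.*

These programs are rotation-equivariant versions of the general first-order methods of [7]. They allow a different nonlinearity at each step and a separate memory for each measurement. The factor $y$ restricts them only on rows where $y_i$ is near zero. Equivariance reflects the fact that multiplying a row of $A$ by a unit scalar leaves $\ell$ unchanged.

**Theorem 1.** *Fix a first-order program, $\epsilon>0$ and the parameters of Definition 1. There is a randomized version of Algorithm 1 such that $\|z^{(T)}-x^{\rm out}\|\le\epsilon$ w.h.p., uniformly over regular instances and starting points with $\|z^{(0)}\|\le\Lambda$. Its length, coefficients and number of random vectors do not depend on $n$ or on the instance.*

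In the Gaussian model, the added terms can be removed.

**Theorem 2.** *Consider the Gaussian model with $\delta>1/2$, and let $z^{(0)}$ be the spectral estimator of Appendix I. For every first-order program and $\epsilon>0$, there are $T$ and deterministic weights $\beta_{t,s}$, independent of $n$ and $x$, such that Algorithm 1 satisfies $\|z^{(T)}-x^{\rm out}\|\le\epsilon$ w.h.p.*

We apply this to Bayes AMP. For independent standard normal $\xi,\zeta$ and $q\in(0,1)$, let $X=\sqrt q\,\xi+\sqrt{1-q}\,\zeta$ and
$$J(q)=\mathbb E\Big[\mathbb E\big(\zeta\,\big|\,|X|,\xi\big)^2\Big],\qquad \delta_*=\sup_{0<q<1}\frac q{J(q)} .$$
Let $q_0\in(0,1)$ be the limit of $\langle z^{(0)},x\rangle^2$. After $j$ steps, Bayes AMP has limiting squared error $1-q_j$, where
$$q_{j+1}=\Phi(q_j),\qquad \Phi(q)=\frac{\delta J(q)}{1-q+\delta J(q)} .\tag{7}$$
The value $\delta_*\approx1.13$ is a numerical evaluation from [5]. Our proofs use only the formula and the bound $\delta_*\le2$, which we prove in Appendix IV.

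**Theorem 3.** *In the setting of Theorem 2, each of the following holds w.h.p. for suitable $T$ and weights independent of $n$ and $x$.*

*(a) For any given $j$ and $\epsilon>0$, $\operatorname{dist}(z^{(T)},x)^2\le1-q_j+\epsilon$.*

*(b) If $\delta>\delta_*$, then for any given $\epsilon>0$, $\operatorname{dist}(z^{(T)},x)\le\epsilon$.*

*(c) If $\delta>2$ and $\eta<(1+\delta^{-1/2})^{-2}$, continue the iteration with $\beta_{t,s}=0$ for $t\ge T$. Then $\operatorname{dist}(z^{(t)},x)\le C\vartheta^t$ for all $t\ge T$, with $C$ and $\vartheta<1$ independent of $n$.*

Near $\delta_*$, the spectral estimator has $q_0\approx0.2$, so most of the signal is recovered by the gradient loop. Part (c) gives exact recovery at every ratio above $2$, which is the limit of the local geometry in Lemma 1.

## IV. Conclusion

For real Gaussian phase retrieval, multi-step momentum on the amplitude loss attains the error and the recovery threshold of Bayes AMP. Neither a tailored loss nor an explicit state for each measurement is needed after initialization. In particular, no property of the landscape of **(P)** can imply a larger threshold for all fixed-step gradient methods with this start.

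We do not know whether one-step momentum with a time-varying weight suffices. Exact convergence at fixed $n$ for $\delta_*<\delta\le2$ is also left open.

## Appendix I: Spectral Initialization and Message Passing

Let $\delta>1/2$, and let $X,G$ be independent standard normal variables. Define
$$k(y)=b\,(\min(y^2,M)-1),\qquad \mathcal T=\frac{k}{1+k},$$
where $b$ is determined by $\mathbb E[k(X)(X^2-1)]=1/\delta$.

As $M\to\infty$ we have $b\to1/(2\delta)$, $\mathbb Ek(X)^2\to1/(2\delta^2)$ and $\mathbb Ek(X)\to0$. Fix $M>1$ so large that
$$0<b<1,\qquad \mathbb Ek(X)^2<1/\delta,\qquad \lambda:=1/\delta+\mathbb Ek(X)>0.$$
The start $z^{(0)}$ is a top unit eigenvector of $D=\frac1mA^\top\operatorname{diag}(\mathcal T(y))A$. All the iterations are odd in $z^{(0)}$, so we may assume $\langle z^{(0)},x\rangle\ge0$.

The function $\mathcal T$ is bounded and Lipschitz in $y^2$. Its maximum lies in $(0,1)$ and is attained with positive probability. Also $\mathcal T/(1-\mathcal T)=k$. Hence the hypotheses of [6, Theorem 1] hold with the parameter $\lambda_\delta^*$ there equal to $1$.

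We quote that theorem, rescaled and with linear signal denoisers, together with the spectral limits on which it rests ([21, Lemma 2], extending [22]).

**Proposition 1** ([6], [21]). *The following limits hold in probability.*

*(a) $\langle z^{(0)},x\rangle\to\mu_0\in(0,1)$. The two largest eigenvalues of $D$ tend to $\lambda$ and to some $\lambda'<\lambda$.*

*(b) Let $h_t(y,\omega)$ be nonzero smooth functions with compact support in $(0,\infty)\times\mathbb R$. Put $\sigma_0^2=1-\mu_0^2$, $\Omega_t=\mu_tX+\sigma_tG$, and*
$$c_t=\mathbb E\,\partial_\omega h_t(|X|,\Omega_t),\quad \mu_{t+1}=\mathbb E[Xh_t(|X|,\Omega_t)]-c_t\mu_t,\quad \sigma_{t+1}^2=\delta^{-1}\mathbb Eh_t(|X|,\Omega_t)^2 .$$
*Starting from $x^{(0)}=z^{(0)}$ and $\omega^{(0)}=(1-\mathcal T(y))\odot Az^{(0)}$, iterate*
$$x^{(t+1)}=\tfrac1mA^\top h_t(y,\omega^{(t)})-c_tx^{(t)},\qquad \omega^{(t+1)}=Ax^{(t+1)}-\delta^{-1}h_t(y,\omega^{(t)}).\tag{8}$$
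*Then $\langle x^{(t)},x\rangle\to\mu_t$ and $\|x^{(t)}\|^2\to\mu_t^2+\sigma_t^2$. The empirical law of $(y,\omega^{(t)})$ tends to the law of $(|X|,\Omega_t)$.*

We have replaced the empirical correction coefficients of [6] by their limits. Since the $h_t$ are Lipschitz, this changes each iterate by $o(1)$.

## Appendix II: Proofs of the Geometrical Properties

### A. Proof of Lemma 1

Let $\Pi$ project onto the range of $A$. For a fixed unit vector $u$, $\|\Pi u\|^2$ has law $\mathrm{Beta}(n/2,(m-n)/2)$ and concentrates exponentially at $1/\delta$. Since $\delta>1$, both $H$ and $H^{-1}$ are bounded w.h.p.

(a) A net over sparse vectors gives $\kappa>0$ and $\pi_0<1/2$ such that w.h.p. $\|\Pi_{SS}\|\le\pi_0$ for all $|S|\le\kappa m$.

Put $h=z-x$ and $u=y\odot\operatorname{sgn}(Az)-Ax$, and let $S$ be the support of $u$. For $i\in S$ we have $|u_i|/2\le y_i\le|(Ah)_i|$. Hence $|y\odot\mathbf 1_S|_2\le\Lambda r$. The limiting law of $y$ has no atom at zero, so this forces $|S|\le\kappa m$ when $r$ is small.

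By (2), $Ah=\Pi u+AH^{-1}\nabla\ell(z)$. Restricting to $S$ gives
$$\tfrac12|u|_2\le\pi_0|u|_2+C\|\nabla\ell(z)\|.$$
Thus $|u|_2$, then $|Ah|_2$, and finally $\|h\|$ are $O(\|\nabla\ell(z)\|)$.

(b) W.h.p. all $\Pi_{ii}$ lie in $(1/2,1)$. Let $i$ minimize $y_i$, and let $u$ have the single nonzero entry $u_i=-2(Ax)_i$. Define $z$ by $Az=Ax+\Pi u$.

Row $i$ changes sign because $\Pi_{ii}>1/2$. No other row changes sign or vanishes, because $\Pi_{ji}^2\le\Pi_{ii}(1-\Pi_{ii})<1/4$. Near $z$, the loss therefore equals the strictly convex function $z'\mapsto\frac12|Az'-Ax-u|_2^2$, which $z$ minimizes. Finally, $\ell(z)=2y_i^2(1-\Pi_{ii})/m>0$ and $\|z-x\|=O(y_i/\sqrt m)$. ∎

### B. Proof of Lemma 2

It suffices to work on the unit sphere. By Stone–Weierstrass and averaging over unit scalars, $f$ is a uniform limit of equivariant polynomials. By polarization, these are spanned by the functions $\rho|\rho|^{2k}$, where $\rho=u^*\xi$ and $\|u\|=1$.

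Let $\nu=1/2$ for $\mathbb R$ and $\nu=1$ for $\mathbb C$. The equivariant Hermite polynomials are $\psi_k(t)=tL_k^{(\nu)}(\nu|t|^2)$, where $L_k^{(\nu)}$ is a Laguerre polynomial. For a standard Gaussian $\theta\in\mathbb F^d$, Mehler's formula gives
$$\mathbb E\big[\overline{\psi_k(\theta^\top u)}\operatorname{sgn}(\theta^\top\xi)\big]=\rho|\rho|^{2k}\,\mathbb E\big[|G|L_k^{(\nu)}(\nu|G|^2)\big].$$
The last expectation is a positive multiple of
$$\int_0^\infty s^{\nu-1/2}e^{-s}L_k^{(\nu)}(s)\,ds=\frac{\Gamma(\nu+\frac12)\,\Gamma(k+\frac12)}{\Gamma(\frac12)\,k!}\ne0 .$$

The integrand on the left of Mehler's formula has an integrable envelope. It is almost surely continuous at each fixed $\xi$. By the uniform law of large numbers [23, Lemma 2.4], some finite sample of $\theta$'s approximates the expectation uniformly on the sphere. Their first coordinates are almost surely nonzero. ∎

### C. Proof of Lemma 3

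*Choice of $\phi$.* Take $\phi(t)=t\cos(M|t|)/(1+|t|)$. Let $b_k$ be its coefficients in the normalized $\psi_k$, which form an orthonormal basis of the equivariant square-integrable functions.

As $M\to\infty$, the Riemann–Lebesgue lemma shows that each $b_k\to0$, while $\gamma$ has a positive limit. For standard Gaussians with correlation $\rho$, where $|\rho|\le\rho_0$, Mehler's formula gives
$$\big|\mathbb E\,\overline{\phi(G)}\phi(G')\big|\le\alpha|\rho|,\qquad \alpha:=\sum_k|b_k|^2\rho_0^{2k}\longrightarrow0 .$$
Below, $M$ is large and $C$ depends only on $\delta$ and $\Lambda$.

*Truncation.* Let $\tilde y$ be $y$ clipped to $[-R,R]$, so that $|y-\tilde y|_2\le\Lambda^2/R$. Let $\tilde\Delta$ be the error for the instance $(A,\tilde y)$. Since $\hat y$ is linear in $y$, (3) gives $|\Delta-\tilde\Delta|\le C/R$ for every $P$.

*Continuity.* For two probes $p,p'$, write $\varphi=\phi(Ap)$ and $\varphi'=\phi(Ap')$, and define $e,e'$ by (4). Then
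$$|\bar\varphi\odot Ae-\bar\varphi'\odot Ae'|_1\le C|\varphi-\varphi'|_2+C|y\odot(\varphi-\varphi')|_2 .$$
The last term is at most $C|\varphi-\varphi'|_2^{1/2}$ by Hölder's inequality. With $\tilde y$ in place of $y$, it is at most $CR|\varphi-\varphi'|_2$. Also $P\mapsto N$ is Lipschitz into $|\cdot|_2$. So $\Delta$ is uniformly continuous and $\tilde\Delta$ is Lipschitz, uniformly in $n$.

*Expectation.* Rescaling the rows to length $\sqrt n$ changes $A$ by $o(\sqrt m)$ in operator norm. By the same estimates it changes $\mathbb E\tilde\Delta$ by $o(1)$. So assume $\|a_i\|^2=n$, and put $\rho_{ij}=a_i^*a_j/n$. For the instance $(A,\tilde y)$,
$$\Big|\mathbb E\hat y_i-\frac{\delta n}{m}\tilde y_i\Big|\le\frac{\delta n}{\gamma m}\,\alpha\sum_{j\ne i}|\rho_{ij}|^2|\tilde y_j| .$$
Since $\sum_i|\rho_{ij}|^2\le Cm/n$, we get $|\mathbb E\hat y-\tilde y|_1\le C\alpha+o(1)$.

The vector $\hat y$ is an average of $K$ independent vectors, each of $|\cdot|_2$-norm at most $C$. Also $\mathbb E|N_i-1|\le\mathbb E|N_i^2-1|\le\sqrt{2/K}$. Therefore
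$$\mathbb E\tilde\Delta\le C(\alpha+K^{-1/2})+o(1).$$
Choose $M,K,R$ large, and apply Gaussian concentration to the Lipschitz function $\tilde\Delta$. ∎

### D. Proof of Lemma 4

Let $A'$ be an independent copy of $A$. For $S\subset[m]$, let $A^S$ take its rows in $S$ from $A'$ and its other rows from $A$. Put $y^S=|A^Sx|$, and let $\Delta^S$ be the error for this instance.

Every $A^S$ consists of rows of one $2m\times n$ Gaussian matrix. Hence w.h.p. all these instances are regular with common parameters. Take $K,\phi,c$ from Lemma 3 at accuracy $\epsilon/3$.

Fix unit vectors $u_k$ supported on disjoint sets with union $S$. The probes $A^\top u_k/\sqrt n$ are independent $\mathcal N(0,I/n)$ vectors, and they are independent of $A^S$. Thus
$$\mathbb P\big((A^S,y^S)\text{ is regular and }\Delta^S(P)>\epsilon/3\big)\le e^{-cn}.$$

There are at most $(eK/\kappa)^{\kappa m}$ choices of supports. For each, take a $\zeta$-net of the tuples $(u_k)$ with at most $(3/\zeta)^{\kappa m}$ points. By uniform continuity, we can fix $\zeta$, independently of $\kappa$, so that passing to the net changes $\Delta$ by at most $\epsilon/3$. For small $\kappa$, a union bound then covers all net points.

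It remains to compare $\Delta$ with $\Delta^S$ at a net point. By (3), each $e_k$ differs between the two instances by at most $2\Lambda^2\kappa^{1/4}$. Outside $S$ the rows of the two instances agree. The rows in $S$ contribute $O(\sqrt\kappa)$ to either error by Cauchy–Schwarz, since $N$, $\hat y$ and $y$ have bounded $|\cdot|_2$-norms. Hence $|\Delta-\Delta^S|=O(\kappa^{1/4})$, which is at most $\epsilon/3$ for small $\kappa$. ∎

## Appendix III: Proofs of Theorems 1 and 2

In this appendix, a vector means a sequence of random vectors indexed by $n$. It is *bounded* if its norm is w.h.p. at most a constant. For a linear space $\mathcal S$ of bounded vectors, let $\bar{\mathcal S}$ consist of those $v$ such that, for every $\epsilon>0$, some $s\in\mathcal S$ has $\|v-s\|\le\epsilon$ w.h.p. This is a linear space of bounded vectors, closed under the same kind of approximation.

### A. A Closure Property

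**Lemma 5.** *Suppose that the instance is regular w.h.p., that $z^{(0)}$ is bounded, and that:*

*(i) $B(z^{(0)}+s)\in\bar{\mathcal S}$ for all $s\in\mathcal S$;*

*(ii) for every $\epsilon>0$, there are $K,\phi$ and probes in $\mathcal S$ with $\Delta(P)\le\epsilon$ w.h.p.*

*Let $V=(z^{(0)},v_1,\dots,v_d)$ with $v_j\in\bar{\mathcal S}$. Then $\frac1mA^*(y\odot f(y,AV))\in\bar{\mathcal S}$ for every $f$ as in Definition 2.*

*Proof.* We repeatedly use the following stability fact. Suppose that the arguments of $f$ are changed by at most $\epsilon'$ on all but $\epsilon'm$ rows. Then $\frac1mA^*(y\odot f)$ changes by an amount that vanishes with $\epsilon'$, uniformly in $n$. Indeed, Markov's inequality places most rows in a compact set, where $f$ is uniformly continuous. The remaining rows are controlled by (3).

*Step 1: $f$ does not depend on $y$.* By the same reasoning, we may assume that $v_j\in\mathcal S$ and that $f$ has compact support. Take probes from (ii), and define
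$$g(w,\pi)=f\big(\sqrt K\,w/\|\pi\|\big)\quad(\pi\in\mathbb F^K\setminus\{0\}),\qquad g(w,0)=0 .$$
Since $f$ has compact support, $g$ satisfies the hypotheses of Lemma 2. So $\frac1mA^*(y\odot g(AV,AP))$ is approximated arbitrarily well by combinations of vectors $B(cz^{(0)}+s)$, with $c\ne0$ and $s\in\mathcal S$. Each of these equals $\operatorname{sgn}(c)B(z^{(0)}+s/c)$, which lies in $\bar{\mathcal S}$ by (i).

Where $N\neq0$ we have $g(AV,AP)=f(AV/N)$. By (ii), $|N-1|_1$ can be made arbitrarily small. The stability fact completes this step.

*Step 2: general $f$.* Take probes from (ii). By Step 1, the vectors $e_k$ in (4) lie in $\bar{\mathcal S}$. The entry $\hat y_i$ is a continuous function of row $i$ of $(Ap_k,Ae_k)_k$, and it is invariant under unit scalars.

Hence $f(\hat y,AV)$ is a bounded continuous equivariant function of the rows of $(AV,(Ap_k,Ae_k)_k)$. By Step 1, $\frac1mA^*(y\odot f(\hat y,AV))\in\bar{\mathcal S}$. Now let $|\hat y-y|_1$ tend to zero and use the stability fact. ∎

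Suppose in addition that $z^{(0)}\in\bar{\mathcal S}$ and $H\mathcal S\subset\bar{\mathcal S}$. Since $H$ is bounded, induction on (6) shows that every first-order program has $x^{\rm out}\in\bar{\mathcal S}$.

### B. Proof of Theorem 1

Let $\mathcal S$ be the smallest linear space that contains $z^{(0)}$ and independent Gaussian probes $p_1,p_2,\dots$ and is closed under $\nabla\ell$. Each element is the output of a randomized version of Algorithm 1. By (2),
$$Hs=\nabla\ell(2s)-\nabla\ell(s),\qquad B(s)=\nabla\ell(2s)-2\nabla\ell(s).$$
This gives $H\mathcal S\subset\mathcal S$ and condition (i). Lemma 3 gives condition (ii).

Every choice in the proof of Lemma 5 depends only on the program, the accuracy and the regularity parameters. The conclusion is therefore uniform over instances and starting points. ∎

### C. The First Gradient Step

To construct probes with deterministic coefficients, we need to know how signs change along the direction $s_0=\nabla\ell(z^{(0)})$.

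**Lemma 6.** *In the setting of Theorem 2, the empirical law of $(y,Az^{(0)},As_0)$ converges in probability, in the 2-Wasserstein distance, to a deterministic law $(|X|,W,W')$. Moreover, $W'\ne0$ almost surely, and $W/W'$ has no atoms.*

*Proof.* Limits of vectors in $\mathbb R^m$ refer to joint empirical laws in this distance. Inner products on $\mathbb R^m$ are divided by $m$.

*One conditioning step.* Suppose that boundedly many adaptive products have revealed $A$ on a subspace $\mathcal V\ni x$ and $A^\top$ on a subspace $\mathcal U$. The remaining block of $A$ is then conditionally standard Gaussian [20]. Assume $A^\top\mathcal U\subset\mathcal V$, and let $(v_j)$ be an orthonormal basis of $\mathcal V$.

Let $u\perp\mathcal U$ be determined by the revealed data, with $|u|_2=1$. Revealing $A^\top u$ and then its new direction gives
$$\tfrac1mA^\top u=\sum_j\langle u,Av_j\rangle v_j+(\delta^{-1/2}+o(1))v',\qquad Av'=\delta^{-1/2}u+g+o(1).\tag{9}$$
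Here $v'\perp\mathcal V$ is a unit vector, $g$ is a fresh standard Gaussian vector, and the last error is in $|\cdot|_2$. The second formula uses $Av'\perp\mathcal U$, which follows from $A^\top\mathcal U\subset\mathcal V$.

*The spectral estimator.* Start with $v_0=x$. Obtain $u_j$ by orthonormalizing $\mathcal T(y)\odot Av_j$ against $u_0,\dots,u_{j-1}$. Let $v_{j+1}$ be the vector $v'$ in (9). By induction, $Av_j$ and $u_j$ have joint limits $R_j$ and $U_j$, where
$$R_0=X,\qquad R_{j+1}=\delta^{-1/2}U_j+G_{j+1}.$$
The $G_j$ are independent standard normal variables, and $U_j$ is the orthonormalization of $\mathcal T(X)R_j$. This never degenerates, because $\mathcal T(X)\neq0$ almost surely and each $R_j$ contains a fresh Gaussian.

All these variables lie in the closed subspace
$$\mathcal L=\Big\{c_0(X)+\sum_{j\ge1}c_j(X)G_j\Big\}\subset L^2,$$
whose elements are Gaussian conditionally on $X$.

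Choose $c$ with $D+cI\succeq0$ w.h.p., and put
$$z_L=\frac{(D+cI)^Lx}{\mu_0(\lambda+c)^L}.$$
By Proposition 1(a), $\|z_L-z^{(0)}\|\le\epsilon_L$ w.h.p., where $\epsilon_L\to0$. Since $Dv_j\in\operatorname{span}(v_0,\dots,v_{j+1})$, the vector $z_L$ is a combination of $v_0,\dots,v_L$ with convergent coefficients. So $Az_L$ has a limit $W_L\in\mathcal L$.

By (3), the $W_L$ are Cauchy in $L^2$. Their limit $W\in\mathcal L$ is the limit of $Az^{(0)}$. Proposition 1(b) at $t=0$ shows that $W$ has no atoms given $|X|$. Thus $W$ is a nondegenerate Gaussian given $X$.

*The gradient.* We have $s_0=\frac1mA^\top r$, where $r=Az^{(0)}-y\odot\operatorname{sgn}(Az^{(0)})$ has limit $E=W-|X|\operatorname{sgn}W$. Given $X$, the variable $\operatorname{sgn}W$ takes exactly two values. Hence $E$ has positive distance $2\varsigma$ from $\mathcal L$.

Define $r_L$ like $r$, with $z_L$ in place of $z^{(0)}$ and with $\operatorname{sgn}t$ replaced by $Lt$ clipped to $[-1,1]$. The limit of $r_L$ tends to $E$ in $L^2$. For large $L$, the part of $r_L$ orthogonal to $u_0,\dots,u_{L-1}$ therefore has limiting norm $\varsigma_L\ge\varsigma$.

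Apply (9) to this part. It shows that $\frac1mAA^\top r_L$ has a limit
$$W'_L=(\text{a function of }X,G_1,\dots,G_L)+\varsigma_L\delta^{-1/2}G',$$
with $G'$ a fresh standard normal variable. By (3), the laws of $(|X|,W_L,W_L')$ are Cauchy and approximate the required empirical law. This proves convergence.

Finally, for every $\alpha\in\mathbb R$ and large $L$,
$$\mathbb P(|W_L'-\alpha W_L|<t)\le t\sqrt\delta/\varsigma .$$
This bound on an open set passes to the limit. So $\mathbb P(W'=\alpha W)=0$ for every $\alpha$. Together with $W\ne0$ almost surely, this proves the lemma. ∎

### D. Proof of Theorem 2

Let $\mathcal S$ be the smallest linear space such that $\nabla\ell(z^{(0)}+s)\in\mathcal S$ for all $s\in\mathcal S$. Its elements are bounded, and it contains $s_0$. Each $z^{(0)}+s$ is an output of Algorithm 1: list in order the finitely many gradients needed to form it.

It thus suffices to show that $x^{\rm out}-z^{(0)}\in\bar{\mathcal S}$. We check the conditions of Appendix III-A.

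*The linear part and condition (i).* For $s\in\mathcal S$,
$$M^{-1}\nabla\ell(z^{(0)}+Ms)=Hs+O(1/M),$$
so $H\mathcal S\subset\bar{\mathcal S}$. Next,
$$\tfrac12\big(\nabla\ell(z^{(0)}+Ms_0)+\nabla\ell(z^{(0)}-Ms_0)\big)=Hz^{(0)}-\tfrac1mA^\top(y\odot\chi),$$
where $|\chi_i|\le1$, and $\chi_i=0$ whenever $M|(As_0)_i|>|(Az^{(0)})_i|$. By Lemma 6 and (3), the last term vanishes as $M\to\infty$. Hence $Hz^{(0)}\in\bar{\mathcal S}$, and (2) gives condition (i).

*Condition (ii).* Given $\epsilon$, take $K,\phi,\kappa$ from Lemma 4. By Lemma 6, there are $t_0<\dots<t_K$ with
$$\mathbb P(t_{k-1}<W/W'<t_k)=\kappa/(2K).$$
Let $S_k$ be the set of rows where $Az^{(0)}/As_0$ lies in $(t_{k-1},t_k)$. These sets are disjoint and w.h.p. have total size at most $\kappa m$. Only $o(m)$ rows fall on an endpoint, so
$$B(z^{(0)}-t_ks_0)-B(z^{(0)}-t_{k-1}s_0)=\tfrac1mA^\top\tilde u_k+o(1),$$
where $\tilde u_k$ has entries $\pm2y_i$ on $S_k$ and vanishes elsewhere.

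By Lemma 6, $|\tilde u_k|_2$ tends to a deterministic constant $d_k>0$. Therefore
$$p_k:=\frac{A^\top\tilde u_k}{\sqrt n\,\|\tilde u_k\|}=\frac{\sqrt\delta}{d_k}\Big(B(z^{(0)}-t_ks_0)-B(z^{(0)}-t_{k-1}s_0)\Big)+o(1)$$
lies in $\bar{\mathcal S}$. Lemma 4 gives $\Delta(P)\le\epsilon$ w.h.p. By uniform continuity, nearby probes in $\mathcal S$ have error at most $2\epsilon$.

*The starting point.* By Proposition 1(a),
$$\lambda z^{(0)}=\tfrac1mA^\top\big(\mathcal T(y)\odot Az^{(0)}\big)+o(1).$$
Under the law of $(|X|,W)$, the function $\mathcal T(y)w$ is an $L^2$ limit of functions $yf(y,w)$, with $f$ bounded, continuous and odd in $w$. Lemmas 5 and 6 now give $z^{(0)}\in\bar{\mathcal S}$.

It follows that both $x^{\rm out}$ and $z^{(0)}$ lie in $\bar{\mathcal S}$. ∎

## Appendix IV: Proof of Theorem 3

(a) In (8), choose each $h_t$ odd in $\omega$. Then $\omega^{(t)}$ is a continuous function of the rows of $(y,Ax^{(0)},\dots,Ax^{(t)})$, jointly odd in all arguments but the first. The function $h_t/y$ is bounded and continuous. So (8) is a first-order program.

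Suppose $\mu_t>0$, and put
$$q=\frac{\mu_t^2}{\mu_t^2+\sigma_t^2},\qquad \xi=\sqrt q\,X+\sqrt{1-q}\,G,\qquad \zeta=\sqrt{1-q}\,X-\sqrt q\,G.$$
Then $\Omega_t$ is a multiple of $\xi$. Gaussian integration by parts gives $c_t=\mathbb E[Gh_t]/\sigma_t$, and hence
$$\mu_{t+1}=\frac{\mathbb E[\zeta h_t]}{\sqrt{1-q}},\qquad 
\frac{\mu_{t+1}^2}{\sigma_{t+1}^2}=\frac{\delta\,(\mathbb E[\zeta h_t])^2}{(1-q)\,\mathbb Eh_t^2}.$$

The admissible $h_t$ are dense in the $L^2$ functions of $(|X|,\xi)$ that are odd in $\xi$. They can therefore approximate
$$\mathbb E\big(\zeta\,\big|\,|X|,\xi\big)=\frac{|X|\tanh\big(\sqrt q\,|X|\xi/(1-q)\big)-\sqrt q\,\xi}{\sqrt{1-q}} .$$
This makes the next value of $q$ arbitrarily close to $\Phi(q)$. The formula also shows that $J$ and $\Phi$ are continuous on $(0,1)$. After $j$ steps, $q$ can thus be made arbitrarily close to $q_j$.

The vector $\mu_jx^{(j)}/(\mu_j^2+\sigma_j^2)$ has limiting squared error $1-q$. Apply Theorem 2 to it.

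(b) If $\delta>\delta_*$, then $\Phi(q)>q$ on $(0,1)$. So $q_j$ increases, and by continuity its limit is $1$. Apply (a).

(c) We first prove $\delta_*\le2$. Given $|X|=y$, the densities $f_\pm$ of $\xi$ under the two signs of $X$ are those of $\mathcal N(\pm\sqrt q\,y,1-q)$. The expected posterior variance of the sign is
$$\int\frac{2f_+f_-}{f_++f_-}\le\int\sqrt{f_+f_-}=e^{-qy^2/(2(1-q))}.$$
Multiplying by $y^2$ and averaging gives $\mathbb E\operatorname{Var}(X\mid|X|,\xi)\le(1-q)^{3/2}$. The left side equals $(1-q)(1-J(q))$. Hence $J(q)\ge1-\sqrt{1-q}\ge q/2$, as claimed.

By (b), we may therefore make $\|z^{(T)}-x\|$ as small as we wish, after fixing the global sign. By (2), $\ell$ is a quadratic with Hessian $H$ minus a convex function with subgradient $B$. W.h.p. $\eta\|H\|\le1$, so the descent inequality of [1] gives, for $t\ge T$,
$$\ell(z^{(t+1)})\le\ell(z^{(t)})-\tfrac\eta2\|\nabla\ell(z^{(t)})\|^2 .\tag{10}$$

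In the ball of Lemma 1(a), where we may take $\eta c<1$,
$$\ell(z)\le\frac{\|z-x\|^2}{2\eta}\le\frac{\|\nabla\ell(z)\|^2}{2\eta c^2}.$$
While the iterates remain in this ball, the loss therefore contracts by the factor $\vartheta^2=1-\eta^2c^2$. By (10),
$$\eta\|\nabla\ell(z^{(t)})\|\le\sqrt{2\eta\,\ell(z^{(t)})}\le\vartheta^{t-T}\|z^{(T)}-x\| .$$
These step lengths are summable, so the iterates never leave the ball if $z^{(T)}$ is close enough to $x$. Lemma 1(a) turns the last bound into the claimed rate. ∎

## References

[1] Y. Zhou, H. Zhang, and Y. Liang, "Geometrical properties and accelerated gradient solvers of non-convex phase retrieval," in *Allerton Conference*, 2016.

[2] H. Zhang, Y. Zhou, Y. Liang, and Y. Chi, "Reshaped Wirtinger flow and incremental algorithm for solving quadratic system of equations," arXiv:1605.07719, 2016.

[3] G. Wang, G. B. Giannakis, and Y. C. Eldar, "Solving systems of random quadratic equations via truncated amplitude flow," *IEEE Trans. Inf. Theory*, 2018.

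[4] S. Rangan, "Generalized approximate message passing for estimation with random linear mixing," in *ISIT*, 2011.

[5] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *PNAS*, 2019.

[6] M. Mondelli and R. Venkataramanan, "Approximate message passing with spectral initialization for generalized linear models," in *AISTATS*, 2021; arXiv:2010.03460.

[7] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *COLT*, 2020.

[8] A. Montanari and Y. Wu, "Statistically optimal first order algorithms: A proof via orthogonalization," arXiv:2201.05101, 2022.

[9] R. Xu et al., "Accelerated Wirtinger flow: A fast algorithm for ptychography," arXiv:1806.05546, 2018.

[10] T. Maunu and M. Molina-Fructuoso, "Acceleration and implicit regularization in Gaussian phase retrieval," arXiv:2311.12888, 2023.

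[11] S. Sarao Mannelli and P. Urbani, "Analytical study of momentum-based acceleration methods in paradigmatic high-dimensional non-convex problems," in *NeurIPS*, 2021.

[12] J. Ma, J. Xu, and A. Maleki, "Optimization-based AMP for phase retrieval: The impact of initialization and $\ell_2$-regularization," arXiv:1801.01170, 2018.

[13] M. Stojnic, "Phase transition of descending phase retrieval algorithms," arXiv:2506.18275, 2025.

[14] Y. Chen, Y. Shen, and X. Xu, "Approximate message passing with random initialization for phase retrieval," arXiv:2608.01654, 2026.

[15] M. J. Song, I. Zadik, and J. Bruna, "On the cryptographic hardness of learning single periodic neurons," in *NeurIPS*, 2021.

[16] E. Abbe and C. Sandon, "On the universality of deep learning," in *NeurIPS*, 2020.

[17] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," *Math. Program.*, 2014.

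[18] B. Rubin, "Inversion and characterization of the hemispherical transform," *J. Anal. Math.*, 1999.

[19] C. Bekas, E. Kokiopoulou, and Y. Saad, "An estimator for the diagonal of a matrix," *Appl. Numer. Math.*, 2007.

[20] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[21] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.*, 2019.

[22] Y. M. Lu and G. Li, "Phase transitions of spectral initialization for high-dimensional non-convex estimation," *Inf. Inference*, 2020.

[23] W. K. Newey and D. McFadden, "Large sample estimation and hypothesis testing," in *Handbook of Econometrics*, vol. 4, 1994.
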